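# Depth and Outcome of Range Compression: Iterated Correlation on High-Dimensional Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouvrie, Poggio, Rosasco, Smale and Wibisono proved that the derived kernel of a normalized nonnegative hierarchy saturates with depth, and asked what happens when the neural response is centered. Without spatial pooling, and with the inputs as templates, the centered hierarchy is the iterated Pearson correlation that underlies the CONCOR clustering algorithm. We determine when this hierarchy collapses, and what survives, for $n$ independent standard Gaussian inputs of dimension proportional to $n$. The largest eigenvalue of the kernel grows like $2^{3t/2}$ with the depth $t$. The kernel first comes within mean absolute distance $\varepsilon$ of a rank-one sign matrix at depth

$$\tfrac23\log_2 n+\log_{3/2}\log(1/\varepsilon)+O_P(1),$$

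uniformly for $\varepsilon$ between a small negative power of $n$ and $1/2$. The surviving bit is the sign of the first principal component, on all but a polynomially small fraction of the inputs. This holds although the first normalization already perturbs the data by much more than the gap between the two largest eigenvalues. The results extend to any Gaussian population whose sample spectrum has a regular square-root edge. They concern mean distance, and we do not prove convergence of every entry.

## 1 Introduction

A hierarchical architecture builds a similarity measure by repeatedly comparing its inputs with templates and normalizing the result. It is natural to ask how many such layers can be stacked before the measure degenerates, and which information is lost last. We answer both questions for a centered architecture with random inputs.

### 1.1 Background and Motivation

Smale et al. [17] introduced the neural response and the derived kernel as a model of hierarchical similarity. Bouvrie et al. [5] showed that a large class of nonnegative architectures suffers from *range compression*, in which the derived kernel tends to a constant. In [5, Section 3.5] they left open the case of negative values. They proposed the centered neural response as the first case to study, and expected the answer to be probabilistic.

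The simplest centered architecture is much older than this question. At each layer it replaces a matrix by the matrix of correlations between its rows. McQuitty [13] and Breiger, Boorman and Arabie [6] observed that the iterates approach a matrix of signs, and used the resulting bipartition for clustering. Chen [7] studied the loss of rank along the way.

The known convergence theorems are local or low-dimensional. Kruskal [12] treated a neighborhood of a sign matrix, and Alhajj Hassan [4] corrected his quadratic estimate. Global convergence has been proved for matrices of order three [3] and four [8]. For large random matrices, [1, 2] study the sizes of successive steps. The experiments in [1] suggested that the number of iterations is bounded independently of the order.

Schwartz [16] analyzed the iteration without normalization. It is then repeated squaring, and it finds the first principal component. For eigenvalue algorithms of this kind, Deift and Trogdon [9] showed that the running time on sample covariance matrices is governed by the spectral gap at the edge, which has order $n^{-2/3}$.

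These arguments do not extend directly to correlations. The first normalization perturbs the matrix by about $n^{-1/2}$ in operator norm, which is much larger than the gap. Each later normalization depends on all the earlier ones, and the last ones are not small at all.

### 1.2 Contributions and Organization of this Paper

The main sections contain the statements. The proofs are in the corresponding appendices.

**Section 2 – Range compression in centered architectures.** We state the main theorem for Gaussian inputs with a regular spectral edge. It gives the depth of the collapse up to a bounded number of layers, and identifies the outcome with the first principal component. In particular, the number of iterations on a Gaussian matrix is unbounded as the order grows.

**Section 3 – The lower layers.** Until the effective rank falls to a small power of $n$, the hierarchy follows repeated squaring, with a final error smaller than the spectral gap. The main point is that the feedback between normalizations consists of a summable scalar part and a part whose *square* is small.

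**Section 4 – The upper layers.** An operator inequality confines all later layers, up to a small error, to one low-dimensional subspace. There the hierarchy obeys an explicit recursion on eigenvalues, which produces the base $3/2$.

## 2 Range Compression in Centered Architectures

### 2.1 Setting and Preliminaries

Let $z_1,\dots,z_n\in\mathbb R^d$ be the inputs, and let $Z$ be the matrix with these rows. Put $H=I-\mathbf 1\mathbf 1^\top/n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Definition 2.1 (Centered architecture).** The derived kernels are the $n\times n$ matrices

$$K_0(i,j)=\frac{\langle z_i,z_j\rangle}{|z_i|\,|z_j|},\qquad K_{t+1}(i,j)=\frac{(K_tHK_t)(i,j)}{\sqrt{(K_tHK_t)(i,i)\,(K_tHK_t)(j,j)}}.$$

This is the architecture of [5, Section 3.5] when all patches have the same size, pooling is the identity, and the inputs serve as templates of the first kind. It is also the CONCOR iteration.

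For a correlation matrix $K$ and $s\in\{\pm1\}^n$, define

$$D(K,s)=\frac1{n^2}\sum_{i,j}|K(i,j)-s_is_j|=1-\frac{s^\top Ks}{n^2},\qquad D(K)=\min_sD(K,s).$$

Thus $D(K)=0$ exactly when the kernel retains at most one bit of each input. Note that

$$D(K)\ge1-\|K\|/n. \tag{1}$$

**Assumption 1.** The inputs are independent with law $N(0,\Gamma)$, where $d$ and $\Gamma\ne0$ may depend on $n$.

Let $1=\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $Z^\top HZ$, divided by the largest one. Let $s^{\rm PC}_i$ be the sign of the inner product of $z_i-\bar z$ with a fixed leading eigenvector.

**Definition 2.2 (Regular edge).** The inputs have a *regular edge* if for every $\delta>0$ there is $M\ge1$ such that, for all large $n$, with probability at least $1-\delta$,

$$\frac nM\le d\le Mn,\qquad \frac1M\Big(\frac an\Big)^{2/3}\le1-\lambda_a\le M\Big(\frac an\Big)^{2/3}\quad(2\le a\le d). \tag{2}$$

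**Proposition 2.3.** *If $\Gamma=I$ and $d/n$ has a positive finite limit, then the inputs have a regular edge.*

Two cases deserve mention. When $\Gamma=I$ and $d=n+1$, the matrix $K_0$ is uniformly distributed over all $n\times n$ correlation matrices. When $\Gamma=I$ and $d=n-1$, it has the law of the row correlation matrix of a square matrix with independent standard Gaussian entries.

### 2.2 Depth and Outcome of the Collapse

Put

$$t_*=\lfloor\tfrac23\log_2n\rfloor,\qquad g_t=(3/2)^{\max(t-t_*,\,0)},\qquad b=1/3000.$$

We have not tried to optimize $b$.

**Theorem 2.4.** *Consider Gaussian inputs with a regular edge. For every $\delta>0$ there is $C$ such that, for all large $n$, with probability at least $1-\delta$, every $K_t$ is defined and the following hold.*

*(a) For $0\le t\le t_*$,*
$$C^{-1}2^{3t/2}\le\|K_t\|\le C\,2^{3t/2}.$$

*(b) For all $t\ge0$,*
$$e^{-Cg_t}-n^{-b}\le D(K_t)\le D(K_t,s^{\rm PC})\le Ce^{-g_t/C}+n^{-b}.$$

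Let $T(\varepsilon)$ be the first $t$ with $D(K_t)\le\varepsilon$. We write $O_P(1)$ for a quantity that is bounded in probability as $n\to\infty$.

**Corollary 2.5.** *Under the same assumptions:*

1. *Uniformly for $2n^{-b}\le\varepsilon\le1/2$,*
$$T(\varepsilon)=\tfrac23\log_2n+\log_{3/2}\log(1/\varepsilon)+O_P(1).$$
2. *With probability tending to one, every limit point $K$ of $(K_t)$ satisfies $D(K,s^{\rm PC})\le n^{-b}$. If $K=ss^\top$, then $s$ or $-s$ agrees with $s^{\rm PC}$ on all but $n^{1-b}$ inputs.*
3. *For fixed $\varepsilon>0$, the first layer after which $\|K_{t+1}-K_t\|_F$ stays below $\varepsilon$ is at least $\frac23\log_2n-O_P(1)$.*

Part 3 concerns the convergence time defined in [1]. It shows that the dimension-independent bound suggested there fails for Gaussian entries. The experiments in [1] used uniform entries and $n\le2000$, for which $t_*\le7$.

## 3 The Lower Layers

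### 3.1 Setting and Preliminaries

Let $\nu$ be the largest eigenvalue of $Z^\top HZ$. With probability tending to one, $\nu\ge n\|\Gamma\|/2$, as one sees by testing on a leading eigenvector of $\Gamma$. From now on we condition on a value of $Z^\top HZ$ that satisfies this inequality and (2). Constants in $O(\cdot)$ and $\asymp$ may depend on $M$. All estimates are uniform in the conditioning.

Rotate $\mathbb R^d$ and divide $Z$ by $\sqrt\nu$. This changes no kernel, and turns the data matrix into

$$X=Y+\mathbf 1\mu^\top,\qquad Y=HX=U\Lambda^{1/2},\qquad\Lambda=\operatorname{diag}(\lambda_a).$$

By Gaussian rotation invariance, the columns of $U$ form a Haar orthonormal basis of $\mathbf 1^\perp$. We add or delete zero rows and columns of $\Lambda$ as the shape of a product requires. The mean $\mu$ is a centered Gaussian vector, independent of $U$, with covariance at most $2n^{-2}I$. In particular $\|X\|=O(1)$ outside an event of exponentially small probability. The rows of $X,Y,U$ are denoted by $x_i,y_i,u_i$.

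It is convenient to index the layers by $L=2^t$. Define $P_1=I$ and

$$S_L=c_L\operatorname{diag}(x_i^\top P_Lx_i)^{-1/2},\qquad N_L=X^\top S_LHS_LX,\qquad P_{2L}=P_LN_LP_L. \tag{3}$$

By induction, $K_t$ is the matrix $XP_LX^\top$ rescaled to unit diagonal, whatever positive scalars $c_L$ we choose. If every $S_L$ were the identity, we would have $P_L=\Lambda^{L-1}$.

Put $k_m=\operatorname{tr}\Lambda^m$. Summing the bounds in (2) gives

$$k_m\asymp nm^{-3/2}\qquad(1\le m\le n^{2/3}). \tag{4}$$

Fix $c=1/300$, and let $t_1$ be the last layer with $k_{2^{t_1}}\ge n^c$. Then $k_{2^{t_1}}\asymp n^c$ and $2^{t_*-t_1}\asymp n^{2c/3}$. For $t<t_1$ we choose $c_L$ so that the diagonal of $S_L$ has mean one. For $t\ge t_1$ we take $c_L=n^{-1/2}$.

We write $F\prec F'$, or $F=O_\prec(F')$, if for all $\epsilon,A>0$ and all large $n$ we have $|F|\le n^\epsilon F'$ with probability at least $1-n^{-A}$.

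### 3.2 Comparison with Repeated Squaring

**Proposition 3.1.** *Uniformly for $L=2^t$ with $t\le t_1$,*

$$\|P_L-\Lambda^{L-1}\|\prec k_L^{-1}+n^{-1/4},\qquad\max_i\Big|\frac n{k_L}x_i^\top P_Lx_i-1\Big|\prec k_L^{-1/2}.$$

*For $t<t_1$ we also have $\|N_L-\Lambda\|\prec k_L^{-1/2}$.*

At layer $t_1$ the top gap of $\Lambda^{L-1}$ has order $n^{-2c/3}$, while the error is $O_\prec(n^{-c})$. The leading eigenvector therefore survives the lower layers.

## 4 The Upper Layers

### 4.1 Setting and Preliminaries

Let $t\ge t_1$ and $P=P_{2^t}$. The kernel $K_t$ is the Gram matrix of the unit vectors $\hat x_i=P^{1/2}x_i/|P^{1/2}x_i|$. If $\Sigma_t$ is their empirical covariance, then (3) says that the next matrix is $P^{1/2}\Sigma_tP^{1/2}$.

Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $P$, and put

$$q_a=p_a/p_1,\qquad\kappa=\sum_aq_a,\qquad\rho=\log(1/q_2).$$

We write $q_a(t),\kappa_t,\rho_t$ when the layer matters. For a standard Gaussian vector $g$, define

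$$\Phi(P)=\mathbb E\,\frac{P^{1/2}gg^\top P^{1/2}}{g^\top Pg}.$$

This is the spatial sign covariance matrix of robust statistics. It has the same eigenvectors as $P$, and its eigenvalues $\phi_1\ge\phi_2\ge\cdots$ sum to one. The integral formula that we use for them, and the inequality $q_a\le\phi_a/\phi_1$, appear in Dürre, Tyler and Vogel [11].

**Lemma 4.1.** *With $\theta=\max(1/2,\,1-4/\kappa)$,*

$$\frac1{\kappa+2}\le\phi_1\le\frac1\kappa,\qquad q_a\le\frac{\phi_a}{\phi_1}\le q_a^\theta,\qquad1-\phi_1=O(\sqrt{\kappa-1}).$$

*If $\kappa-1\le Aq_2$, then $\phi_2\ge e^{-A/2}\sqrt{q_2}/6$.*

### 4.2 A Recursion on Eigenvalues

Put $\eta=n^{-5c}=n^{-1/60}$.

**Lemma 4.2.** *With probability tending to one, $\kappa_{t_1}=O(n^c)$ and the following holds for every $t\ge t_1$. If $\kappa_u\le n^{2c}$ for all $t_1\le u<t$, then $K_t$ is defined and*

$$\|\Sigma_t-\Phi(P)\|\le\eta,\qquad\big|\,\|K_t\|/n-\phi_1\big|\le\eta.$$

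**Proposition 4.3.** *Let $t_2$ be the first $t\ge t_*$ with $q_2(t)<n^{-c}$. With probability tending to one, $t_2$ is finite, $\kappa_t=O(n^c)$ for all $t\ge t_1$, and:*

1. *For $t_1\le t\le t_*$, we have $\kappa_t\asymp2^{3(t_*-t)/2}$ and $\rho_t\asymp2^{t-t_*}$.*
2. *For $t_*\le t\le t_2$, we have $\rho_t\asymp g_t$ and $\kappa_t-1=O(e^{-\rho_t})$.*
3. *For $t\ge t_2$, we have $\kappa_t-1=O(4^{t_2-t}n^{-c})$.*
4. *For $t\ge t_1$, the leading unit eigenvector of $P_{2^t}$ is within $n^{-c/4}$ of $\pm e_1$.*

The change of base from $2$ to $3/2$ comes from the inputs that are almost orthogonal to the leading eigenvector. They form a fraction of order $\sqrt{q_2}$, and they dominate the variance in the second direction. One layer therefore multiplies $q_2$ by about $\sqrt{q_2}$.

## 5 Conclusions and Open Questions

**Conclusions.** For Gaussian inputs with a regular edge and no spatial pooling, centering does not prevent range compression. The derived kernel loses effective rank by a factor of about $2^{3/2}$ per layer, and becomes nearly two-valued after $\frac23\log_2n+O_P(1)$ layers. The bit that it keeps could have been computed by thresholding one linear projection.

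**Open questions.**

- *Entrywise convergence.* Our estimates allow a polynomially small fraction of exceptional inputs. Do all entries settle by depth $\frac23\log_2n+\log_{3/2}\log n+O_P(1)$?
- *Other distributions.* The proof uses Haar-distributed eigenvectors. Does Theorem 2.4 hold for independent non-Gaussian entries?
- *Pooling.* How do the depth and the outcome change when centering is combined with pooling over translations?

## A Appendix: Range Compression in Centered Architectures

### A.1 The Regular Edge

*Proof of Proposition 2.3.* We follow the quadratic form method of Ramírez, Rider and Virág [15]. Let $N\le N'$ be the numbers $n-1$ and $d$ in increasing order. By the bidiagonal model [10], the nonzero singular values $\varsigma_1\ge\dots\ge\varsigma_N$ of $HZ$ have the law of the positive eigenvalues of a symmetric tridiagonal matrix $J$ of order $2N$. Its diagonal is zero. Its off-diagonal entries $b_1,\dots,b_{2N-1}$ are independent, with laws $\chi_{N'},\chi_{N-1},\chi_{N'-1},\chi_{N-2},\dots$.

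Put $\varsigma=\sqrt N+\sqrt{N'}$ and $b_0=b_{2N}=0$. Then

$$\varsigma|v|^2-v^\top Jv=\sum_{j<2N}b_j(v_{j+1}-v_j)^2+\sum_j(\varsigma-b_{j-1}-b_j)v_j^2.$$

The mean of the coefficient in the last sum is $\asymp j/\sqrt n$ for $j\ge2$, and $\asymp\sqrt n$ for $j=1$. With probability tending to one, $b_j=O(\sqrt n)$ for all $j$ and $b_j\asymp\sqrt n$ for $j\le N$. If the coefficients in the last sum are replaced by their means, the form is therefore comparable to $\sqrt n\,\mathcal Q(v)$, where

$$\mathcal Q(v)=v_1^2+\sum_{j<2N}(v_{j+1}-v_j)^2+\sum_j\frac jn v_j^2.$$

Here we used that for $j>N$ the difference terms are dominated by the last sum.

Let $\epsilon_j$ be $b_{j-1}+b_j$ minus its mean. Cut the indices into consecutive blocks of length between $h$ and $2h$, where $h=\lfloor n^{1/3}\rfloor$. Let $\sqrt h\,M_r$ be the largest absolute partial sum of the $\epsilon_j$ in block $r$. The maximal inequality for independent sums gives $\mathbb EM_r^6=O(1)$. Summation by parts gives, for any $\epsilon>0$ and with norms restricted to the block,

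$$\frac1{\sqrt n}\Big|\sum_{j\in\text{block }r}\epsilon_jv_j^2\Big|\le M_r\Big(\frac{|v|^2}{h^2}+\frac{4|v||\nabla v|}h\Big)\le\epsilon|\nabla v|^2+C_\epsilon(1+M_r^2)\frac{|v|^2}{h^2}.$$

By a union bound, $C_\epsilon(1+M_r^2)\le\epsilon r+A$ for all $r$, with probability close to one when $A$ is large. In block $r$ we have $r/h^2=O(j/n+n^{-2/3})$. Taking $\epsilon$ small, we obtain

$$C^{-1}\mathcal Q-CAn^{-2/3}I\preceq(\varsigma I-J)/\sqrt n\preceq C\mathcal Q+CAn^{-2/3}I.$$

For $2\le a\le N$, the $a$-th smallest eigenvalue of $\mathcal Q$ is $\asymp(a/n)^{2/3}$. To see this, cut the indices into intervals of length $\asymp(n/a)^{1/3}$. For the lower bound, require $v$ to have mean zero on the first $a-1$ intervals. For the upper bound, use $a$ disjoint tent functions, or the bound $\mathcal Q\preceq CI$ when $a\asymp n$.

Since $1-\lambda_a\asymp(\varsigma_1-\varsigma_a)/\sqrt n$, this proves the upper bound in (2) for $a\le N$. It also proves the lower bound when $a\le N$ exceeds a constant depending on $A$. For $a>N$ both bounds are trivial, since $\lambda_a=0$.

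For the remaining $a$ we use [15, Theorem 1.4]. After centering and scaling at relative scale $n^{-2/3}$, any fixed number of the largest Wishart eigenvalues converge jointly in law to the negatives of the lowest eigenvalues of the stochastic Airy operator. These are almost surely distinct. Hence $n^{-2/3}/(1-\lambda_2)$ is bounded in probability. □

### A.2 Depth and Outcome of the Collapse

*Proof of Theorem 2.4.* Choose $M$ so that (2) holds with probability at least $1-\delta/2$, and apply the results of Sections 3 and 4.

For $t\le t_1$, Proposition 3.1 gives

$$1-o(1)\le\|YP_LY^\top\|\le\|XP_LX^\top\|=O(1).$$

It also shows that all diagonal entries of $XP_LX^\top$ are $(1+o(1))k_L/n$. Hence $\|K_t\|\asymp n/k_L\asymp2^{3t/2}$. For $t_1\le t\le t_*$, Lemmas 4.1 and 4.2 give $\|K_t\|\asymp n/\kappa_t$. Proposition 4.3(1) then proves (a).

For the lower bound in (b), use (1). If $t\le t_1$, it gives $D(K_t)\ge1-o(1)$. If $t\ge t_1$, then $1-\phi_1\ge\phi_2\ge q_2\phi_1$, and so

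$$D(K_t)\ge1-\phi_1-\eta\ge q_2/2-\eta.$$

Proposition 4.3 gives the required bound up to layer $t_2$. Beyond $t_2$ the claimed lower bound is negative if $C$ is large.

The upper bound is trivial for $t<t_*$. For $t\ge t_*$, scale $P=P_{2^t}$ so that $p_1=1$, and put $\epsilon^2=\kappa_t-1+n^{-c/2}$. Proposition 4.3(4) gives $\|P^{1/2}-e_1e_1^\top\|_F=O(\epsilon)$. Since $x_{i1}=U_{i1}+\mu_1$ and $n\mu_1^2\prec1/n$,

$$\sum_i|P^{1/2}x_i-U_{i1}e_1|^2=O(\epsilon^2).$$

The first column of $U$ is a centered and normalized Gaussian vector. Hence, uniformly for $\epsilon\ge n^{-c/4}$, only a fraction $O(\sqrt\epsilon)$ of its entries satisfy $|U_{i1}|\le\sqrt{\epsilon/n}$. On the other entries, apply

$$\Big|\frac x{|x|}-\frac y{|y|}\Big|\le\frac{2|x-y|}{|y|} \tag{5}$$

and the Cauchy–Schwarz inequality. As $s_i^{\rm PC}=\operatorname{sign}U_{i1}$, we get $n^{-1}\sum_i|\hat x_i-s_i^{\rm PC}e_1|=O(\sqrt\epsilon)$. Therefore

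$$D(K_t,s^{\rm PC})=1-\Big|\frac1n\sum_is_i^{\rm PC}\hat x_i\Big|^2=O\big((\kappa_t-1)^{1/4}+n^{-c/8}\big).$$

Since $c/8>b$, parts 2 and 3 of Proposition 4.3 finish the proof. □

*Proof of Corollary 2.5.* By (1) and Theorem 2.4(a), $T(\varepsilon)\ge t_*-O(1)$. The lower bound in (b) gives $g_{T(\varepsilon)}\ge C^{-1}\log(2/(3\varepsilon))$. The upper bound gives $D(K_t)\le\varepsilon$ once $g_t\ge C\log(2C/\varepsilon)$. Together these prove part 1.

For part 2, let $t\to\infty$ in (b), and note that $\delta$ is arbitrary. Then use $D(ss^\top,s')=1-(\langle s,s'\rangle/n)^2$.

For part 3, statement (a) shows that $\|K_t\|$ increases by a constant multiple of $n$ during a bounded number of layers preceding $t_*$. One of these steps has Frobenius norm of order $n$. □

## B Appendix: The Lower Layers

We use standard concentration inequalities for Gaussian polynomials, Gaussian matrices, the sphere and the special orthogonal group; see [14, 18] for the last three. In particular, a function on $SO(N)$ that is $1$-Lipschitz in the Frobenius norm has sub-Gaussian fluctuations of scale $O(N^{-1/2})$.

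Put

$$w_m=\sqrt{k_m/n}\asymp m^{-3/4},\qquad\Omega_m=\Lambda^{(m-1)/2},\qquad A_m=Y\Lambda^{m-1}Y^\top=U\Lambda^mU^\top.$$

Let $\xi_m\in\mathbb R^n$ have entries $A_m(i,i)/w_m^2-1$. They sum to zero. Let $B_{pq}$ be the matrix with zero diagonal and off-diagonal entries $A_p(i,l)A_q(i,l)/(w_pw_q)$. For a matrix, $\|\cdot\|_\infty$ denotes the operator norm on $\ell^\infty$.

### B.1 Estimates on the Data

**Lemma B.1.** *The following hold uniformly for $i\ne l$ and for $\ell,m,p,q\in[1,n^{2/3}]$.*

*(a) We have*
$$|\Omega_mx_i|+|\Omega_my_i|\prec w_m,\qquad|\Omega_m\mu|\prec\frac{w_m}{\sqrt n},\qquad\mu^\top\Lambda^{m-1}x_i\prec\frac{w_m}n,$$
$$|\xi_m|_\infty\prec k_m^{-1/2},\qquad A_m(i,l)\prec\frac{w_m}{\sqrt n}.$$

*(b) If $\ell\le m$, then*
$$\|\Omega_mY^\top\operatorname{diag}(\xi_\ell)Y\Omega_m\|\prec\min\Big\{\frac{\sqrt{k_m}}{k_\ell},\ \frac{1+n^{-1/4}k_m}{k_\ell}+\frac{w_m}{\sqrt{k_\ell}}\Big\}.$$

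*(c) We have $|B_{pq}\xi_\ell|_\infty\prec1/k_\ell$.*

*(d) We have $\|B_{pq}\|_\infty\prec1$. If $p,q,p',q'\le L\le n^{2/3}/2$, then $\|B_{pq}HB_{p'q'}\|_\infty\prec k_L^{-1/2}$.*

*Proof.* (a) The row $u_i$ is uniform on a sphere of radius $\sqrt{1-1/n}$. Hence $A_m(i,i)=k_m/n+O_\prec(\sqrt{k_{2m}}/n)$. This bounds $\xi_m$ and $|\Omega_my_i|^2=A_m(i,i)$. Given $u_i$, the row $u_l$ has inner product $-1/n$ with it, and its remaining component has uniform direction. This bounds $A_m(i,l)$. The other bounds follow from the independence and the covariance bound for $\mu$.

(b) The matrix is $\Lambda^{m/2}U^\top\operatorname{diag}(\xi_\ell)U\Lambda^{m/2}$. Let $a$ be the number of eigenvalues of $\Lambda^m$ exceeding $n^{-4}$. By (2), $a\prec k_m$. If $a>n/4$, both bounds follow from $|\xi_\ell|_\infty\prec k_\ell^{-1/2}$.

Otherwise it suff200ices to bound $V^\top\operatorname{diag}(\xi_\ell)V$, where $V$ consists of the first $a$ columns of $U$. Write

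$$\xi_\ell(i)=k_\ell^{-1}\sum_r\lambda_r^\ell(nU_{ir}^2-1).$$

Split this sum into the part $\xi'$ with $r\le a$, and at most five further parts, each using at most $n/4$ columns.

Let $\xi''$ be one of the further parts. It sums to zero, and $|\xi''|_\infty\prec k_\ell^{-1/2}$ as in (a). Given its columns, $V$ is a Haar frame in a subspace $\mathcal W$ of dimension at least $n/2$. Concentration on the sphere and a net of size $9^a$ give

$$V^\top\operatorname{diag}(\xi'')V=\frac{\sum_i\xi''(i)\,\Pi_{\mathcal W}(i,i)}{\dim\mathcal W}\,I+O_\prec\big(|\xi''|_\infty\sqrt{a/n}\big).$$

The diagonal of the projection $\Pi_{\mathcal W}$ is constant up to $O_\prec(n^{-1/2})$. The whole expression is therefore $O_\prec(w_mk_\ell^{-1/2})$. This is also $O_\prec(\sqrt{k_m}/k_\ell)$, since $k_\ell\le n$.

For the first part, $|\xi'|_\infty\prec\sqrt a/k_\ell$, which completes the first bound. For the second, represent $V=HG(G^\top HG)^{-1/2}$, where $G$ has independent standard Gaussian rows $\gamma_i\in\mathbb R^a$. Then $\|V-G/\sqrt n\|\prec\sqrt{a/n}$, and each row of $\sqrt nV-G$ has norm $O_\prec(a/\sqrt n)$. Consequently,

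$$k_\ell V^\top\operatorname{diag}(\xi')V=\frac1n\sum_i\gamma_i\gamma_i^\top\sum_{r\le a}\lambda_r^\ell(\gamma_{ir}^2-1)+O_\prec(a^{3/2}n^{-1/2}).$$

The average has expectation $2\operatorname{diag}(\lambda_r^\ell)$, and its entries fluctuate by $O_\prec(\sqrt{a/n})$. Combining the two estimates, the left side has norm

$$\prec1+\min(\sqrt a,\ a^{3/2}n^{-1/2})\le1+an^{-1/4}.$$

(c) Fix $i$ and put $v_l=B_{pq}(i,l)$. By (a), $v_l\prec1/n$. Condition on $u_i$, and let $\Pi$ be the projection onto $\mathcal S=\operatorname{span}(u_i,\Lambda^pu_i,\Lambda^qu_i)$. Put $F=(I-\Pi)\Lambda^\ell(I-\Pi)$.

The matrix $\Lambda^\ell-F$ has bounded rank and norm, and is determined by $u_i$. Hence, for $l\ne i$,

$$u_l^\top(\Lambda^\ell-F)u_l\prec1/n,\qquad|\Pi u_l|^2\prec1/n.$$

Now condition also on the restriction of $U$ to $\mathcal S$. This determines $v$, and leaves a Haar isometry on $\mathcal S^\perp$. The conditional mean of $u_l^\top Fu_l$ is $k_\ell/n+O_\prec(1/n)$.

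The function $\operatorname{tr}(FU^\top\operatorname{diag}(v)U)$ has Lipschitz constant $2|v|\prec n^{-1/2}$. It has the same law on both components of the orthogonal group, because reflecting an eigenvector of $F$ does not change it. It therefore fluctuates by $O_\prec(1/n)$. We conclude that $\sum_lv_l(A_\ell(l,l)-k_\ell/n)\prec1/n$, which is (c).

(d) All entries of $B_{pq}$ are $O_\prec(1/n)$. This proves the first claim, and bounds the diagonal entries of $B_{pq}HB_{p'q'}$ by $O_\prec(1/n)$.

Fix $i\ne i'$ and condition on $u_i,u_{i'}$. Consider the four vectors

$$A_pe_i/w_p,\quad A_qe_i/w_q,\quad A_{p'}e_{i'}/w_{p'},\quad A_{q'}e_{i'}/w_{q'}.$$

They have sum zero and norm $O_\prec(1)$. Since $A_pA_{p'}=A_{p+p'}$, part (a) shows that each of the first two has inner product $O_\prec(k_L^{-1/2})$ with each of the last two.

Project them onto $\{\mathbf 1,e_i,e_{i'}\}^\perp$. This changes those inner products by $O_\prec(n^{-1/2})$, and each coordinate $l\notin\{i,i'\}$ by $O_\prec(1/n)$. The projections have a fixed Gram matrix and a jointly rotation-invariant law.

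Represent their Haar frame by a Gaussian matrix, as in (b). The $l$-th coordinates of the four vectors then become $n^{-1/2}(\gamma_l+O_\prec(n^{-1/2}))$. Here the $\gamma_l\in\mathbb R^4$ are independent centered Gaussians whose covariance is that Gram matrix. Wick's formula gives

$$\operatorname{Cov}(\gamma_{l1}\gamma_{l2},\ \gamma_{l3}\gamma_{l4})\prec1/k_L.$$

The entry $(B_{pq}HB_{p'q'})(i,i')$ is $n$ times the empirical covariance, over $l$, of $B_{pq}(i,l)$ and $B_{p'q'}(i',l)$. It is therefore $O_\prec(n^{-1}(k_L^{-1}+n^{-1/2}))$. Summing over $i'$ proves (d). □

### B.2 Comparison with Repeated Squaring

*Proof of Proposition 3.1.* Fix a small $\epsilon>0$. We work on the event where $\|X\|=O(1)$ and all bounds of Lemma B.1 hold with the factor $n^\epsilon$. The rest of the proof is deterministic. In it, $\prec$ means an inequality up to a factor $n^{C\epsilon}$, where $C$ is absolute and in particular independent of the layer.

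The letters $\ell,L$ denote powers of two. We use the mean-one normalization of $S_L$ also at the last level $L=2^{t_1}$, which does not affect $P_L$.

**Expansion.** Write

$$S_L=I+\operatorname{diag}(\sigma_L),\qquad E_L=N_L-\Lambda,\qquad\Delta_L=P_L-\Lambda^{L-1}.$$

Since $HS_LX=Y+H\operatorname{diag}(\sigma_L)X$,

$$E_L=2Y^\top\operatorname{diag}(\sigma_L)Y+Y^\top\sigma_L\mu^\top+\mu\sigma_L^\top Y+O(|\sigma_L|_\infty^2), \tag{6}$$

with the error in operator norm. Put

$$R_\ell=\Delta_\ell N_\ell\Delta_\ell+\Delta_\ell E_\ell\Lambda^{\ell-1}+\Lambda^{\ell-1}E_\ell\Delta_\ell.$$

Then (3) gives $\Delta_{2\ell}=\Lambda^\ell\Delta_\ell+\Delta_\ell\Lambda^\ell+\Lambda^{\ell-1}E_\ell\Lambda^{\ell-1}+R_\ell$. As $\Delta_1=0$, iteration yields

$$\Delta_L=\sum_{\ell<L}\sum_j\Big(\Lambda^{j-1}E_\ell\Lambda^{L-j-1}+\Lambda^{j-\ell}R_\ell\Lambda^{L-j-\ell}\Big). \tag{7}$$

Here and below, $j$ runs over the odd multiples of $\ell$ less than $L$, and $m=\min(j,L-j)\ge\ell$. By (4),

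$$\sum_jw_j=O\Big(\frac L\ell w_L\Big),\qquad\sum_jw_jw_{L-j}=O\Big(\frac L\ell w_L^2\Big),\qquad\sum_jk_j=O(k_\ell), \tag{8}$$

$$\sum_{\ell<L}\frac L\ell\,k_\ell^{-\tau}=O(k_L^{-\tau})\qquad(\tau=5/6\text{ or }1). \tag{9}$$

**The explicit part of the normalization.** Define

$$\alpha_{L\ell}=\sum_j\frac{w_j^2w_{L-j}^2}{w_L^2}=O(\ell^{-3/2}),\qquad\zeta_L=-\tfrac12\xi_L-\sum_{\ell<L}\alpha_{L\ell}\zeta_\ell,\qquad r_L=\sigma_L-\zeta_L.$$

Since $\sum_\ell\ell^{-3/2}<\infty$, the discrete Gronwall inequality shows that $\zeta_L$ is a combination of the $\xi_\ell$, $\ell\le L$, whose coefficients have absolute sum $O(1)$. Thus $\zeta_\ell$ satisfies all the bounds stated for $\xi_\ell$ in Lemma B.1.

**Induction hypothesis.** Fix $L_0\le2^{t_1}$. Suppose that for all $\ell<L_0$ and all $i$,

$$\|\Delta_\ell\|\le k_\ell^{-5/12},\qquad|\Delta_\ell x_i|\le w_\ell k_\ell^{-5/12},\qquad|r_\ell|_\infty\le k_\ell^{-5/6}. \tag{10}$$

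From (10) alone we shall derive stronger bounds for every $L\le L_0$. The factors hidden in $\prec$ therefore do not accumulate. Note first that $|\sigma_\ell|_\infty+\|E_\ell\|\prec k_\ell^{-1/2}$ for $\ell<L_0$.

**Step 1: the matrix and its rows.** Suppose that $\|\Delta_\ell\|$, $\|E_\ell\|$ and $|\Delta_\ell x_i|/w_\ell$ are all $O_\prec(\beta)$. Put $z=\Lambda^{j-\ell}x_i$ and $z'=\Lambda^{L-j-\ell}x_i$. Then $|\Lambda^{\ell-1}z|\prec w_j$ and $|\Delta_\ell z|\prec\beta w_j$. For the second bound, use the row estimate when $j=\ell$, and $|z|\prec w_j$ when $j\ge3\ell$. It follows that

$$\|R_\ell\|\prec\beta^2,\qquad|R_\ell z|\prec\beta^2w_j,\qquad z^\top R_\ell z'\prec\beta^2w_jw_{L-j}. \tag{11}$$

By (10), we may take $\beta^2=k_\ell^{-5/6}$.

After multiplication by $\Omega_m$ on both sides, the terms containing $\mu$ in (6) are $O_\prec(w_mk_\ell^{-1/2})$. Lemma B.1(b) therefore gives

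$$\|\Omega_mE_\ell\Omega_m\|\prec\sqrt{k_m}/k_\ell+k_\ell^{-5/6}.$$

This bounds the norm of the first term in (7). Multiplying that term by $x_i^\top$ on the left gains a factor $|\Omega_jx_i|\prec w_j$.

By (8) and (9), the terms $k_\ell^{-5/6}$ contribute $O_\prec(k_L^{-5/6})$ to $\|\Delta_L\|$, and $O_\prec(w_Lk_L^{-5/6})$ to $|\Delta_Lx_i|$. For the other terms,

$$\sum_{\ell<L}\sum_j\frac{\sqrt{k_m}}{k_\ell}=O(k_L^{-1/2}),\qquad\sum_{j\le L/2}\frac{w_j\sqrt{k_j}}{k_\ell}=O(n^{-1/2})=O(w_Lk_L^{-1/2}).$$

When $j>L/2$ we have $w_j=O(w_L)$, so the first sum also covers that part of the row estimate. There are $O(\log n)$ values of $\ell$. Hence

$$\|\Delta_L\|\prec k_L^{-1/2},\qquad|\Delta_Lx_i|\prec w_Lk_L^{-1/2}\qquad(L\le L_0). \tag{12}$$

In particular, (11) now holds with $\beta^2=1/k_\ell$.

**Step 2: the feedback equation.** Let $h_L(i)=x_i^\top P_Lx_i/w_L^2-1$. By Lemma B.1(a), replacing $P_L$ by $\Lambda^{L-1}$ in this expression gives $\xi_L(i)+O_\prec(1/k_L)$. By (8), (9) and (11), the terms $R_\ell$ in (7) contribute $O_\prec(1/k_L)$.

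For the terms $E_\ell$, put $p=j$ and $q=L-j$. Equation (6) and Lemma B.1(a) give

$$x_i^\top\Lambda^{p-1}E_\ell\Lambda^{q-1}x_i=2\sum_lA_p(i,l)A_q(i,l)\sigma_\ell(l)+O_\prec(w_pw_q/k_\ell).$$

Indeed, every term containing $\mu$ is $O_\prec(w_pw_qn^{-1/2}|\sigma_\ell|_\infty)$. The summands with $l\ne i$ add up to $w_pw_q(B_{pq}\sigma_\ell)(i)$. For $l=i$ we use

$$A_p(i,i)A_q(i,i)=w_p^2w_q^2+O_\prec(w_pw_qn^{-1/2}).$$

Finally, $|B_{pq}\zeta_\ell|_\infty\prec1/k_\ell$ by Lemma B.1(c). Summing with (8) and (9), we obtain, in $\ell^\infty$,

$$h_L=\xi_L+2\sum_{\ell<L}\alpha_{L\ell}\sigma_\ell+2(\mathcal Br)_L+O_\prec(1/k_L),$$

where

$$(\mathcal Br)_L=\sum_{\ell<L}\sum_j\frac{w_jw_{L-j}}{w_L^2}B_{j,L-j}\,r_\ell.$$

By (9), (10) and Lemma B.1(d), it follows that $|h_L|_\infty\prec k_L^{-1/2}$. Thus $S_L$ is defined, and $\sigma_L=-\frac12Hh_L+O(|h_L|_\infty^2)$.

Put $(\mathcal Ar)_L=\sum_{\ell<L}\alpha_{L\ell}r_\ell$. The vectors $\xi_L$ and $\sigma_\ell$ sum to zero, so subtracting the definition of $\zeta_L$ gives

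$$(I+\mathcal A+H\mathcal B)r=f,\qquad|f_L|_\infty\prec1/k_L\qquad(L\le L_0). \tag{13}$$

**Step 3: solving the feedback equation.** Equip sequences $(r_L)_{L\le L_0}$ with the norm $\max_Lk_L|r_L|_\infty$. The operator $(I+\mathcal A)^{-1}$ acts on the index $L$ by a triangular matrix of scalars. Since $k_L$ decreases, Gronwall's inequality shows that it has norm $O(1)$, even when its entries are replaced by their absolute values. By (8) and (9), the scalar coefficients of $\mathcal B$ also define an operator of norm $O(1)$.

Let $\mathcal T=(I+\mathcal A)^{-1}H\mathcal B$. The first claim of Lemma B.1(d) gives $\|\mathcal T\|\prec1$. Every term of $\mathcal T^2$ is a scalar multiple of some $HB_{pq}HB_{p'q'}$, so the second claim gives $\|\mathcal T^2\|\prec k_{L_0}^{-1/2}$.

As $k_{L_0}\ge n^c$, we have $\|\mathcal T^2\|\le1/2$ when $\epsilon$ is small. Hence $(I+\mathcal T)^{-1}=(I-\mathcal T)(I-\mathcal T^2)^{-1}$ has norm $O_\prec(1)$, and (13) gives

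$$|r_L|_\infty\prec1/k_L\qquad(L\le L_0). \tag{14}$$

For small $\epsilon$, (12) and (14) imply (10) at $L_0$. This closes the induction, and proves the assertions about the diagonal and about $N_L$.

**Step 4: the sharper operator bound.** Return to (7). Use (14), the bound $\|R_\ell\|\prec1/k_\ell$, and the second bound of Lemma B.1(b). We find

$$\|\Delta_L\|\prec\sum_{\ell<L}\sum_j\Big(\frac{1+n^{-1/4}k_m}{k_\ell}+\frac{w_m}{\sqrt{k_\ell}}\Big)\prec\frac1{k_L}+n^{-1/4}+L^{1/4}n^{-1/2}.$$

The last term is at most $n^{-1/3}$. Since $\epsilon$ is arbitrarily small, the proposition follows. □

## C Appendix: The Upper Layers

### C.1 The Map $\Phi$

*Proof of Lemma 4.1.* Writing $1/x=\frac12\int_0^\infty e^{-ux/2}\,du$ gives

$$\phi_a=\frac{q_a}2\int_0^\infty\frac{F(u)}{1+uq_a}\,du,\qquad F(u)=\prod_r(1+uq_r)^{-1/2}.$$

We have $e^{-u\kappa/2}\le F(u)\le(1+u)^{-\kappa/2}$. Together with $(1+u)^{-1}\ge e^{-u}$, this gives the bounds on $\phi_1$. The inequality $\phi_a\ge q_a\phi_1$ is immediate.

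Assume $q=q_a>0$. Under the probability density proportional to $F(u)/(1+u)$, the ratio $\phi_a/(q\phi_1)$ is the mean of $(1+u)/(1+uq)$, which is at most $1+(1-q)u$. If $\kappa\ge8$, the bounds on $F$ show that the mean of $u$ is at most

$$\frac{1+\kappa/2}{(\kappa/2)(\kappa/2-1)}\le\frac4\kappa.$$

Thus $\phi_a/\phi_1\le q^{1-4/\kappa}$ in this case. For any $\kappa$ and $a\ge2$,

$$\phi_1-\frac{\phi_a}{\sqrt q}=\frac{1-\sqrt q}2\int_0^\infty\frac{1-u\sqrt q}{\big((1+u)(1+uq)\big)^{3/2}}\prod_{r\ne1,a}(1+uq_r)^{-1/2}\,du.$$

Without the product, the integral vanishes by the substitution $u\mapsto1/(qu)$. The product is nonincreasing, and the other factor changes sign once, from positive to negative. The integral is therefore nonnegative, so $\phi_a/\phi_1\le\sqrt q$.

Next, $1-\phi_1=\mathbb E[R/(\gamma_1^2+R)]$, where $R=\sum_{a\ge2}q_a\gamma_a^2$ and the $\gamma_a$ are independent standard Gaussians. Integrating first over $\gamma_1$ bounds this by $O(\mathbb E\sqrt R)=O(\sqrt{\kappa-1})$.

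Finally, suppose $\kappa-1\le Aq_2$. On $0\le u\le1/q_2$ we have $F(u)\ge e^{-A/2}\sqrt{q_2/2}$ and $1+uq_2\le2$. This gives the last claim. □

### C.2 Confinement and Uniform Approximation

*Proof of Lemma 4.2.* Let $\Pi$ be the projection onto the first $a=\lfloor n^{0.4}\rfloor$ coordinates.

**Step 1: a uniform estimate.** We claim that the following holds with probability tending to one. Let $P\succeq0$ be any matrix with all $x_i^\top Px_i>0$ and

$$\operatorname{tr}((I-\Pi)P)\le n^{-0.08}\operatorname{tr}P. \tag{15}$$

Then the vectors $\hat x_i$ have mean $O(n^{-0.02})$ and second moment matrix $\Phi(P)+O(n^{-0.02})$.

Assume $\operatorname{tr}P=1$. Represent the first $a$ columns of $U$ by a Gaussian matrix $G$, as in Lemma B.1(b), and regard its rows $\gamma_i$ as vectors in the range of $\Pi$. By (2) and the bound on the covariance of $\mu$, we have $\|X\Pi-G/\sqrt n\|\prec n^{-0.3}$. Hence (15) gives

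$$\frac1n\sum_i|P^{1/2}(\sqrt n\,x_i-\gamma_i)|^2=O(n^{-0.08}). \tag{16}$$

Boolean combinations of one linear and one quadratic inequality in $\mathbb R^a$ form a class of VC dimension $O(a^2)$. By the VC law of large numbers [18, Section 8.3], the expected largest difference between the empirical and Gaussian measures on this class is $O(a/\sqrt n)$. It is thus at most $n^{-0.09}$ with probability tending to one.

For a unit vector $e$, the class contains the superlevel sets of $\gamma\mapsto\langle e,P^{1/2}\gamma\rangle/|P^{1/2}\gamma|$ and of its square. Integrating over levels, we see that the first two empirical moments of $P^{1/2}\gamma_i/|P^{1/2}\gamma_i|$ are within $O(n^{-0.09})$ of their expectations, uniformly in $P$.

For a standard Gaussian vector $g$ and any nonzero matrix $F$, the exponential Markov inequality gives $\mathbb P(|Fg|\le s\|F\|_F)\le\sqrt e\,s$. By the VC bound, only a fraction $O(n^{-0.02})$ of the indices have $|P^{1/2}\gamma_i|\le n^{-0.02}$. On the others, (5) and (16) show that replacing $\gamma_i$ by $x_i$ changes the normalized vectors by $O(n^{-0.02})$ on average.

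The same truncation compares $P^{1/2}\Pi g$ with $P^{1/2}g$ in expectation. This proves the claim.

**Step 2: confinement.** It remains to verify (15) for $P=P_{2^t}$, which we do by induction on $t$. Step 1 then gives the two asserted inequalities, because $K_t/n$ has the same nonzero eigenvalues as the second moment matrix of the $\hat x_i$.

At each earlier layer $u\in[t_1,t)$, the mean $\bar x$ of the $\hat x_i$ has norm at most $\eta$. That layer multiplies $x_i^\top Px_i$ by

$$\hat x_i^\top\Sigma_u\hat x_i\ge n^{-1}(1-\langle\hat x_i,\bar x\rangle)^2\ge n^{-2}.$$

It multiplies $p_1$ by at least $\phi_1-\eta\ge n^{-2}$, since $\kappa_u\le n^{2c}$. By Proposition 3.1, both $p_1$ and $\min_ix_i^\top Px_i$ are therefore at least $n^{-2(u-t_1+1)}$ at every layer $u\in[t_1,t]$. In particular $K_t$ is defined, and $\|N_{2^u}\|\le n^{2(u-t_1+1)}$.

Equation (3) gives $P_{2\ell}\preceq\|N_\ell\|P_\ell^2$. The function $x\mapsto x^{1/\ell}$ is operator monotone, so $P_{2\ell}^{1/\ell}\preceq\|N_\ell\|^{1/\ell}P_\ell^{2/\ell}$. With $L=2^t$, it follows that

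$$P_L^{2/L}\preceq N_1\prod_{2\le\ell<L}\|N_\ell\|^{1/\ell}\preceq\Lambda+n^{-0.49}I. \tag{17}$$

For the last inequality, note that $\|N_1-\Lambda\|\prec n^{-1/2}$. The lower layers contribute $O_\prec(\sum_\ell\ell^{-1}k_\ell^{-1/2})=O_\prec(n^{-1/2})$ to the logarithm of the product. The upper layers contribute at most $O(2^{-t_1}\log n)$.

Let $v$ be a unit eigenvector of $P_L$ with eigenvalue $p\ge n^{-2}p_1$. Then $p^{2/L}\ge1-n^{-1/2}$, so (17) gives $v^\top(I-\Lambda)v\le2n^{-0.49}$. The other eigenvalues carry a fraction $O(1/n)$ of the trace. Thus

$$\operatorname{tr}((I-\Lambda)P_L)\le3n^{-0.49}\operatorname{tr}P_L. \tag{18}$$

Outside the first $a$ coordinates, $1-\lambda_r\ge n^{-0.4}/M$. This proves (15).

At layer $t_1$ we have $\operatorname{tr}(\Lambda P_L)\le\sum_ix_i^\top P_Lx_i=O(n^c)$ and $p_1=1+o(1)$. Hence (18) also gives $\kappa_{t_1}=O(n^c)$. □

### C.3 A Recursion on Eigenvalues

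*Proof of Proposition 4.3.* A prime denotes the next layer. Whenever Lemma 4.2 applies,

$$P\Phi(P)-\eta P\preceq P'\preceq P\Phi(P)+\eta P.$$

The min-max principle then gives

$$p_a(\phi_a-\eta)\le p_a'\le p_a(\phi_a+\eta). \tag{19}$$

The estimates below maintain $\kappa=O(n^c)$ from one layer to the next. Lemma 4.2 therefore applies at all layers, by induction.

**Part 1.** While $\kappa=O(n^c)$, Lemma 4.1 and (19) give

$$q_a^2-\vartheta q_a\le q_a'\le q_a^{1+\theta}+\vartheta q_a,\qquad\vartheta=O(n^{-4c}).$$

Thus $\kappa'\le(1+\vartheta)\kappa$, and $\kappa=O(n^c)$ up to layer $t_*$. The maps $x\mapsto x^2$ and $x\mapsto x^{1+\theta}$ are increasing and $2$-Lipschitz on $[0,1]$. Since $2^{t_*-t_1}\asymp n^{2c/3}$, we obtain, for $t\le t_*$,

$$q_a(t_1)^{2^{t-t_1}}-\epsilon_a\le q_a(t)\le q_a(t_1)^{\Theta_t}+\epsilon_a, \tag{20}$$

where $\Theta_t=\prod_{u=t_1}^{t-1}(1+\theta_u)$, the $\epsilon_a$ are nonnegative, and $\sum_a\epsilon_a\le n^{-2c}$.

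Let $L=2^{t_1}$. Proposition 3.1 and Weyl's inequality give $q_a(t_1)=\lambda_a^{L-1}+O(n^{-0.99c})$. Also $1-\lambda_2^{L-1}\asymp n^{-2c/3}$. Hence every $a\ge2$ with $\lambda_a^{L-1}\ge n^{-c/2}$ satisfies

$$\log(1/q_a(t_1))\asymp2^{t_1-t_*}a^{2/3}. \tag{21}$$

This includes all $2\le a\le2^{3(t_*-t_1)/2}$. The remaining indices have $q_a(t_1)\le2n^{-c/2}$ and total mass $O(n^c)$.

The lower bound in (20), with (21), gives $\kappa_t\ge C^{-1}2^{3(t_*-t)/2}$. Thus $\sum_{t_1\le u<t_*}1/\kappa_u=O(1)$, and so $\Theta_t\asymp2^{t-t_1}$. Equations (20) and (21) now give $\rho_t\asymp2^{t-t_*}$.

They also bound the contribution to $\kappa_t$ of the indices in (21) by $O(2^{3(t_*-t)/2})$. The remaining indices contribute $O(n^c)$ during the first four layers. Afterwards they contribute $o(1)$, because $\Theta_t\ge5$. This proves part 1.

**Part 2.** At layer $t_*$, both $\rho$ and $\kappa$ are $\asymp1$. While $\kappa=O(1)$ and $q_2\ge n^{-c}$, we have $\phi_2\ge n^{-c}/C$. By (19),

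$$\rho'=\rho+\log(\phi_1/\phi_2)+O(n^{-4c})\ge\tfrac32\rho-O(n^{-4c}).$$

In the same step, $(\kappa-1)/q_2$ is multiplied by at most $(\phi_2+\eta)/(\phi_2-\eta)=1+O(n^{-4c})$. Hence $t_2-t_*=O(\log\log n)$, and $\kappa-1=O(q_2)$ through layer $t_2$.

The last claim of Lemma 4.1 now gives $\rho'\le\frac32\rho+O(1)$. The two inequalities for $\rho'$ prove that $\rho_t\asymp g_t$.

**Part 3.** If $\kappa-1=O(n^{-c})$, then $1-\phi_1=o(1)$. By (19),

$$\kappa'-1\le(\kappa-1)\frac{1-\phi_1+\eta}{\phi_1-\eta}\le\frac{\kappa-1}4.$$

**Part 4.** At layer $t_1$, the error in Proposition 3.1 is $O(n^{-0.99c})$ and the gap is $\asymp n^{-2c/3}$. The leading eigenvector is therefore within $O(n^{-0.3c})$ of $\pm e_1$.

At a later step, scale so that $p_1=1$, and let $v,v'$ be the leading eigenvectors of $P,P'$. The component of $P'v$ orthogonal to $v$ has norm at most $\eta\sqrt{q_2}$. The compression of $P'$ to $v^\perp$ has norm at most $q_2(\phi_2+\eta)$, while $p_1'\ge\phi_1-\eta$. Projecting the eigenvalue equation for $v'$ onto $v^\perp$ gives

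$$\tan\angle(v,v')\le\frac{\eta\sqrt{q_2}}{\phi_1(1-q_2)-2\eta}.$$

Before layer $t_*$ this is $O(n^{-10c/3})$ per step. Afterwards it is $O(\eta\sqrt{q_2})$, which sums to $O(\eta)$ by parts 2 and 3. The total displacement from $\pm e_1$ is at most $n^{-c/4}$ for large $n$. □
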